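\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\KS}{\mathcal{K}_{S}}
\newcommand{\KP}{\mathcal{K}_{S+}}
\newcommand{\bx}{\bm{x}}
\newcommand{\tx}{\tilde{\bm{x}}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\bmid}{\bm{m}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bff}{\bm{f}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\noise}{\bm{\eta}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
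\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\range}[1]{\norm{#1}_{\rightleftharpoons}}

\title{Fairness Bounds for Post-processed Private Data:\\ A Three-Layer Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private counts are often projected onto a simplex, so that they are non-negative and add up to a public total. The projection biases different entities by different amounts. Zhu, Fioretto, and Van Hentenryck bounded this disparity from above and below by comparing probability densities on a hyperplane, once for Laplace noise and once for Gaussian noise. This paper gives a short proof of their theorem that uses no densities. The noisy counts are cut into three layers, each layer is shown to be a monotone operator, and symmetry then forces the mean of each layer to be sorted like the true counts. All the bounds can be read off from this fact. The proof applies unchanged to any exchangeable noise with a finite mean, continuous or discrete.
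\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{dwork06} protects published statistics by perturbing them. The perturbed values may be negative or may contradict totals that are already public, so agencies repair them before release. Least-squares projection is a standard repair and is one of the steps in the 2020 U.S.\ Census release \citep{abowd22}. It costs no privacy, but it tends to inflate small counts at the expense of large ones.

\citet{zhu22} quantified this effect. Their main theorem (Theorem~1 there) gives a lower bound and two upper bounds on the gap between the largest and the smallest bias after projection. Its proof solves two systems of optimality conditions, computes the density of the noise after projection onto a hyperplane, proves a swapping inequality for that density for each of two noise laws, and integrates the inequality in two separate calculations.

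{\em This paper shows that the theorem follows from two elementary inner-product inequalities and the symmetry of the noise.} It makes two contributions:
\begin{enumerate}
\item It gives a self-contained proof of the full theorem from two short lemmas. The first is deterministic, and the second takes a single expectation. The three bounds come from one identity.
\item With no extra step, it extends the theorem from Laplace and Gaussian noise to all exchangeable noise with a finite mean. This includes the i.i.d.\ discrete Gaussian and geometric mechanisms.
\end{enumerate}
Sections~\ref{sec:related}--\ref{sec:motivation} cover earlier work, the setting, and an example. The proof of the theorem consists of Section~\ref{sec:release}, up to the end of the proof of Theorem~\ref{thm:main}, together with Appendix~\ref{app:lemmas}. For completeness, Section~\ref{sec:alloc} treats the two allocation theorems of \citet{zhu22} in the same notation.

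\section{Related Work}\label{sec:related}

\citet{pujol20} observed that privacy noise can affect groups unequally in allocation problems, and \citet{tran21} analyzed the phenomenon. \citet{zhu21} showed that projection onto linear equality constraints is unbiased under symmetric noise, and \citet{mcglinchey21} studied the bias caused by enforcing non-negativity. The closest work is \citet{zhu22}, whose proof is the only one of the theorem known to the author. The idea of swapping two coordinates comes from that proof, and the middle layer below appears there, with the opposite sign, as an auxiliary scalar function. Their density comparison belongs to the theory of functions decreasing in transposition \citep{hollander77}.

The tools used here are classical. The threshold formula for projection onto a simplex goes back at least to \citet{held74}. Adding two variational inequalities is the textbook way to prove that a projection is firmly non-expansive \citep{bauschke17}. Lemma~\ref{lem:sorted} is an operator form of the facts that symmetric convex functions are Schur-convex and remain symmetric and convex when averaged over exchangeable shifts \citep{marshall11}. A noiseless version, for cyclically monotone maps, is Proposition~5 of \citet{bao26}. None of these results is assumed below. {\em The new step is to show that all three layers are monotone as maps of the whole vector, even though the cut between two of them moves with the input. This removes the need to compare probabilities.}

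\section{Preliminaries: Differential Privacy}

A randomized mechanism $\mathcal{M}$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal{M}(D)\in O]\le e^{\epsilon}\Pr[\mathcal{M}(D')\in O]+\delta$ for all events $O$ and all neighboring datasets $D,D'$. The Laplace, Gaussian, geometric, and discrete Gaussian mechanisms obtain this guarantee for a vector of counts by adding i.i.d.\ noise of a suitable scale \citep{dwork06,canonne20}. Only one property of such noise matters here.

\begin{definition}[Exchangeable noise]
A random vector $\noise\in\RR^n$ is \emph{exchangeable} if $\bm{P}\noise$ has the same law as $\noise$ for every permutation matrix $\bm{P}$.
\end{definition}

\section{Settings and Goals}\label{sec:settings}

Write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. These operations, and inequalities between vectors, act coordinatewise. Given a public total $C>0$, let
\[
\KS=\Big\{\bv\in\RR^n \Bigm| \sum_{i=1}^n v_i=C\Big\},\qquad
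\KP=\{\bv\in\KS\mid \bv\ge\bm{0}\},
\]
and let $\pi_S$ and $\pi_{S+}$ be the Euclidean projections onto these sets. The true data $\bx\in\KP$ is indexed so that $x_1\le\dots\le x_n$. The noisy data is $\tx=\bx+\noise$, where $\noise$ is exchangeable and $\EE|\eta_1|<\infty$.

The projection $\pi_S$ shifts all coordinates by the same amount, so
\begin{equation}\label{eq:center}
\pi_S(\tx)=\bx+\bxi,\qquad \xi_i=\eta_i-\frac1n\sum_{j=1}^n\eta_j .
\end{equation}
The vector $\bxi$ is exchangeable. Its coordinates have a common mean and sum to zero, so $\EE[\bxi]=\bm{0}$.

\begin{definition}[Bias and fairness bound \citep{zhu22}]
The \emph{bias} of a post-processing map $\pi$ is $\cB(\pi)=\EE[\pi(\tx)]-\bx$. With $\range{\bv}=\max_i v_i-\min_i v_i$, the \emph{fairness bound} of the projection is $\alpha=\range{\cB(\pi_{S+})}$, the least number for which $\pi_{S+}$ is $\alpha$-fair.
\end{definition}

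The goal is to bound $\alpha$ in terms of the explicit map $(\pi_S)_+$, which clips the negative entries of \eqref{eq:center}. The relevant quantity is
\[
L=\cB\big((\pi_S)_+\big)_1-\cB\big((\pi_S)_+\big)_n .
\]

\section{Motivating Example}\label{sec:motivation}

Let $C=6$ and $\pi_S(\tx)=(-5,1,4,6)$. Clipping the negative entry adds $5$ to the total. The projection removes this surplus by taking up to $T=2$ from each positive entry, and releases $(0,0,2,4)$. The input thus splits into three layers:
\begin{center}
\begin{tabular}{lrrrr}
\toprule
Upper layer (released) & $0$ & $0$ & $2$ & $4$\\
Middle layer (removed to restore the total) & $0$ & $1$ & $2$ & $2$\\
Lower layer (removed to restore non-negativity) & $-5$ & $0$ & $0$ & $0$\\
\midrule
Sum & $-5$ & $1$ & $4$ & $6$\\
\bottomrule
\end{tabular}
\end{center}
The next section shows that, on average, each layer is sorted like the true data. The spread $x_n-x_1$ is therefore a sum of three non-negative spreads. {\em The lower layer contributes $L$, and the lower and middle layers together contribute $\alpha$.}

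\section{Unfairness in Data Release}\label{sec:release}

This section defines the layers, states two lemmas about them, and deduces the theorem. The lemmas are proved in Appendix~\ref{app:lemmas}.

Let $\by\in\KS$. The function $t\mapsto\sum_i(y_i-t)_+$ is continuous, is at least $C$ at $t=0$, and decreases strictly until it reaches $0$. Hence it equals $C$ at exactly one point $T=T(\by)\ge0$. The \emph{layers} $\bl,\bmid,\bu$ of $\by$ are
\[
\ell_i=\min\{y_i,0\},\qquad m_i=\min\{(y_i)_+,T\},\qquad u_i=(y_i-T)_+ .
\]
They satisfy
\begin{equation}\label{eq:layers}
\by=\bl+\bmid+\bu,\qquad \by_+=\bmid+\bu,\qquad \sum_i m_i=\sum_i (y_i)_- ,
\end{equation}
where the last identity holds because $\by$ and $\bu$ both sum to $C$. Since $T$ is a symmetric function of $\by$, each layer is a map on $\KS$ that commutes with permutations of the coordinates.

Now $\bl\le\bm{0}$, with equality wherever $\bmid$ or $\bu$ is non-zero. Likewise $\bmid\le T\bm{1}$, with equality wherever $\bu$ is non-zero. This gives the two inequalities on which the proof rests:
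\begin{align}
\inner{\bl}{\bw}&\le 0=\inner{\bl}{\bmid}=\inner{\bl}{\bu} &&\text{for all }\bw\ge\bm{0},\label{eq:low}\\
\inner{\bmid}{\bv}&\le TC=\inner{\bmid}{\bu} &&\text{for all }\bv\in\KP.\label{eq:mid}
\end{align}
They identify the upper layer as the released vector, and they make every layer monotone.

\begin{lemma}\label{lem:layers}
\emph{(a)} For every $\bz\in\RR^n$, $\pi_{S+}(\bz)=\bu(\pi_S(\bz))$.

\noindent\emph{(b)} For every layer $\bff\in\{\bl,\bmid,\bu\}$ and all $\by,\by'\in\KS$,
\[
\inner{\bff(\by)-\bff(\by')}{\by-\by'}\ \ge\ \norm{\bff(\by)-\bff(\by')}_2^2 .
\]
\end{lemma}

By (b), the layers are $1$-Lipschitz, so the means $\bar{\bff}=\EE[\bff(\bx+\bxi)]$ exist. The next lemma follows by applying (b) to $\bx$ and to a swapped copy of $\bx$, with the same noise added to both.

\begin{lemma}\label{lem:sorted}
For every layer $\bff\in\{\bl,\bmid,\bu\}$, the mean is sorted: $\bar f_1\le\dots\le\bar f_n$.
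\end{lemma}

The main result can now be read off. For Laplace or Gaussian noise it is exactly Theorem~1 of \citet{zhu22}.

\begin{theorem}\label{thm:main}
For any exchangeable noise with a finite mean,
\[
L\ \le\ \alpha\ \le\ \min\Big\{x_n-x_1,\ \ L+\sum_{i=1}^n\EE\big[(\pi_S(\tx)_i)_-\big]\Big\}.
\]
\end{theorem}

\begin{proof}
Taking expectations in \eqref{eq:layers} at $\by=\bx+\bxi$, and using Lemma~\ref{lem:layers}(a), gives
\[
\bx=\bar{\bl}+\bar{\bmid}+\bar{\bu},\qquad
\cB\big((\pi_S)_+\big)=-\bar{\bl},\qquad
\cB(\pi_{S+})=-(\bar{\bl}+\bar{\bmid}).
\]
Thus $L=\bar\ell_n-\bar\ell_1$. By Lemma~\ref{lem:sorted}, $\cB(\pi_{S+})$ is largest at index $1$ and smallest at index $n$, so
\begin{equation}\label{eq:identity}
\alpha\;=\;L+(\bar m_n-\bar m_1)\;=\;(x_n-x_1)-(\bar u_n-\bar u_1).
\end{equation}
The same lemma gives $\bar m_n\ge\bar m_1$ and $\bar u_n\ge\bar u_1$, hence $L\le\alpha\le x_n-x_1$. Finally, $\bar{\bmid}\ge\bm{0}$ and \eqref{eq:layers} give $\bar m_n-\bar m_1\le\sum_i\bar m_i=\sum_i\EE[(\pi_S(\tx)_i)_-]$.
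\end{proof}

At the centroid $x_1=\dots=x_n$, the lower bound, $\alpha$, and the minimum all vanish, as \citet{zhu22} noted. The following example attains both upper bounds away from the centroid.

\begin{example}[Two-point noise]\label{ex:two}
Let $\bx=(0,C)$, and let $\noise=\pm(C,-C)$ with equal probabilities. Then $\pi_S(\tx)$ is $(C,0)$ or $(-C,2C)$, and the release is $(C,0)$ or $(0,C)$. Hence $\alpha=C=x_2-x_1$, while $L=\sum_i\EE[(\pi_S(\tx)_i)_-]=C/2$.
\end{example}

The original proof needs a vector ordered like $\bx$ to be at least as likely as its swap. This fails in Example~\ref{ex:two}, where $\pi_S(\tx)$ equals $(0,C)$ with probability $0$ and $(C,0)$ with probability $1/2$. The next example shows that exchangeability, in contrast, cannot be dropped.

\begin{example}[Unequal noise]
Let $\bx=(1,1,1)$, and let $\noise=(\pm3,0,0)$ with equal probabilities. The noise has independent symmetric coordinates. The release is $(3,0,0)$ or $(0,\frac32,\frac32)$, so $\alpha=\frac34>x_3-x_1$.
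\end{example}

The last result of this section evaluates $L$. Its Gaussian case is the integral formula in Proposition~2 of \citet{zhu22}.

\begin{proposition}\label{prop:L}
$L=\int_{x_1}^{x_n}\Pr[\xi_1<-t]\,dt$. In particular, $\alpha>0$ under Laplace or Gaussian noise whenever $x_1<x_n$.
\end{proposition}

\section{Mechanisms for Downstream Decisions}\label{sec:alloc}

In the allocation problem of \citet{zhu22}, weights $a_i>0$ turn the noisy data into shares $p_i=a_i\tilde x_i/\sum_j a_j\tilde x_j$, where the denominator is assumed non-zero. The shares sum to $1$ but may be negative. The mechanism $\pi_{\mathrm{PoS}}$ projects $\bp$ onto the probability simplex $\Delta_n$. The baseline $\pi_{\mathrm{BL}}$ computes the shares from $\tx_+$ instead of $\tx$. With $C=1$, Lemma~\ref{lem:layers}(a) gives $\pi_{\mathrm{PoS}}(\tx)=\bu(\bp)$.

\begin{theorem}[{\citealp[Theorems 2 and 3]{zhu22}}]\label{thm:alloc}
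\emph{(a)} $\pi_{\mathrm{PoS}}(\tx)$ is the unique minimizer of $\range{\bv-\bp}$ over $\bv\in\Delta_n$.

\noindent\emph{(b)} It also minimizes $\norm{\bv-\bp}_1$ over $\Delta_n$, and so does $\pi_{\mathrm{BL}}(\tx)$ when $\sum_j a_j\tilde x_j>0$.
\end{theorem}

The proof in Appendix~\ref{app:rest} condenses the original arguments and claims no new idea. It is not used for Theorem~\ref{thm:main}.

\section{Discussion and Conclusion}

This paper reproved the fairness bounds of \citet{zhu22} by splitting the noisy data into three monotone layers. Identity~\eqref{eq:identity} also explains the slack in the bounds. The lower bound omits the spread of the middle layer, and the bound $x_n-x_1$ adds the spread of the upper layer. Since the shape of the noise distribution plays no role, the bounds hold for discrete mechanisms as well. The analysis concerns a single sum constraint and a real-valued projection; it does not address hierarchical constraints or integer rounding.

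\appendix
\section{Missing Proofs}

\subsection{The Two Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
(a) Let $\bl,\bmid,\bu$ be the layers of $\by=\pi_S(\bz)$, and let $\bv\in\KP$. The vector $\bz-\by$ is a multiple of $\bm{1}$, so it is orthogonal to $\bu-\bv$. By \eqref{eq:low} and \eqref{eq:mid},
\[
\inner{\bz-\bu}{\bu-\bv}=\inner{\bl}{\bu-\bv}+\inner{\bmid}{\bu-\bv}\ge0 .
\]
Hence $\norm{\bz-\bv}_2^2\ge\norm{\bz-\bu}_2^2+\norm{\bu-\bv}_2^2$, and $\bu\in\KP$ is the projection of $\bz$.

(b) Use primes for the layers of $\by'$. Let $(\bff,\bg)$ be one of the pairs $(\bl,\bmid)$, $(\bl,\bu)$, $(\bmid,\bu)$. Since $\bmid'\ge\bm{0}$ and $\bu'\in\KP$, inequalities \eqref{eq:low} and \eqref{eq:mid} give $\inner{\bff}{\bg-\bg'}\ge0$. Exchanging $\by$ and $\by'$ gives $\inner{\bff'}{\bg'-\bg}\ge0$. Adding the two,
\[
\inner{\bff-\bff'}{\bg-\bg'}\ge0\qquad\text{for any two distinct layers }\bff,\bg .
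\]
The claim follows on expanding $\by-\by'=(\bl-\bl')+(\bmid-\bmid')+(\bu-\bu')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sorted}]
Let $i<j$, and let $\bm{P}$ swap coordinates $i$ and $j$. Since $\bxi$ is exchangeable and $\bff$ commutes with $\bm{P}$,
\[
\EE[\bff(\bm{P}\bx+\bxi)]=\EE[\bff(\bm{P}\bx+\bm{P}\bxi)]=\bm{P}\bar{\bff}.
\]
If $x_i=x_j$, the left side is $\bar{\bff}$, so $\bar f_i=\bar f_j$. If $x_i<x_j$, apply Lemma~\ref{lem:layers}(b) to $\by=\bx+\bxi$ and $\by'=\bm{P}\bx+\bxi$. Their difference is not random, so taking expectations gives
\[
0\le\inner{\bar{\bff}-\bm{P}\bar{\bff}}{\bx-\bm{P}\bx}=2(\bar f_j-\bar f_i)(x_j-x_i).\qedhere
\]
\end{proof}

\subsection{The Supplementary Results}\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:L}]
As $\xi_1$ and $\xi_n$ have the same law,
\[
L=\bar\ell_n-\bar\ell_1=\EE\big[(x_1+\xi_1)_--(x_n+\xi_1)_-\big]
=\EE\int_{x_1}^{x_n}\mathbb{I}\{\xi_1<-t\}\,dt ,
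\]
and Tonelli's theorem gives the formula. If $x_1<x_n$, then $n\ge2$, so $\xi_1$ is unbounded below under Laplace or Gaussian noise. Hence $\alpha\ge L>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alloc}]
Let $\bu=\bu(\bp)$, $T=T(\bp)$, and $\bv\in\Delta_n$. The entries of $\bv-\bp$ sum to zero.

(a) The entries $u_i-p_i=\max\{-p_i,-T\}$ have minimum $-T$, because some $u_i$ is positive. Call their maximum $\mu$. The largest entry of $\bv-\bp$ is non-negative and is at least every $-p_i$, so it is at least $\mu$. Thus, if $\range{\bv-\bp}\le\range{\bu-\bp}=\mu+T$, every entry of $\bv-\bp$ is at least $-T$. Together with $\bv\ge\bm{0}$, this gives $\bv\ge\bu$. Both vectors sum to $1$, so $\bv=\bu$.

(b) Since $\bv\ge\bm{0}$,
\[
\norm{\bv-\bp}_1=2\sum_i(v_i-p_i)_+\ge2\sum_i(p_i)_- ,
\]
with equality when $\bv\le\bp_+$. This condition holds for $\bu$. If $\sum_j a_j\tilde x_j>0$, it also holds for $\pi_{\mathrm{BL}}(\tx)=\bp_+/\sum_j(p_j)_+$, because $\sum_j(p_j)_+\ge1$.
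\end{proof}

\end{document}
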